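# Fair E³ from a Single Table: A Short Proof of Welfare-Centric Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair reinforcement learner must serve several beneficiaries without knowing in advance how their interests will be weighed. Cousins, Asadi, and Littman proposed the *fair E³* algorithm for this task. They stated that, with high probability, it takes polynomially many exploration actions and otherwise outputs only ε-welfare-optimal policies, even when an adversary chooses the welfare functions and start states. We give a short, self-contained proof for finite discounted MDPs with bounded nonnegative rewards and monotone λ-Lipschitz welfare functions. The proof draws in advance every sample that the agent could ever store. These samples define one fixed MDP, and each model the agent builds is exactly that MDP, stopped on entering an unknown state. A single comparison with the true MDP therefore covers the agent's whole lifetime. The original statement needs two repairs, and we show that both are necessary: the algorithm's thresholds must account for λ, and the displayed exploration bound is too small. The corrected bound is tight for this algorithm up to a constant factor.

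**Keywords:** Fair Reinforcement Learning, Welfare, Sample Complexity, Coupling

## 1 Introduction

In the welfare-centric setting of Cousins et al. [2022], an agent acts in an unknown MDP with $S$ states, $A$ actions, and discount $\gamma$. Each action pays a reward in $[0,R]$ to each of $g$ beneficiaries, and a policy is judged by the *welfare* of their $g$ discounted values. In every round, the agent either takes an *exploration action* or outputs an *exploitation policy*. It should explore only polynomially often, and every policy it outputs should be nearly welfare-optimal. We write $H=1/(1-\gamma)$.

Fair E³ has three parameters. A state becomes *known* once each action has been tried there $M$ times. From a known state, the agent attempts to *escape* if its model predicts that it can reach an unknown state within $T$ steps with probability at least $E$. Otherwise it outputs the best policy in its model, where unknown states are worth nothing. Cousins et al. [2022] set

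$$T=\Big\lceil H\ln\frac{3RH}{\varepsilon}\Big\rceil,\qquad E=\frac{\varepsilon}{2TR},\tag{1}$$

and define $M$ through two accuracies that they leave unspecified. Their Theorem 1, stated without proof, asserts that the algorithm learns for $\delta\le\varepsilon/2$, with exploration bound

$$\Big\lceil\frac{SAM+3\ln(3/\delta)}{T}\Big\rceil.\tag{2}$$

The closest earlier work is the journal version [Cousins et al., 2024], which establishes learnability for a successor algorithm, E⁴. We claim no improvement on its rate. We were unable to consult its proofs, so our comparison is with the established analysis of E³-type algorithms [Kearns and Singh, 2002, Kakade, 2003, Strehl et al., 2009]. That analysis introduces, for each known set, an *induced MDP* with the true dynamics on that set. A horizon lemma truncates the returns. A simulation lemma relates the induced MDP to the agent's model, both for values and for escape. An explore-or-exploit lemma relates it to the true MDP, and a tail bound counts the escape attempts.

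We reverse the order of the two approximations. Rather than restrict the true MDP to the known states and then estimate it, we first estimate *all* of it, including states the agent may never see, and only then restrict. The statistical work is thus finished before the agent or the adversary moves. The known set enters only through a stopping time, and what is lost by stopping is the tail of a geometric series.

The individual tools are standard. Drawing samples in advance is the reward-stack device of bandit theory [Lattimore and Szepesvári, 2020, §4.6], and the fully sampled MDP is familiar from learning with a generative model [Kearns and Singh, 1999]. The union bound over sets of states follows Weissman et al. [2003]. Our one lemma is a simulation lemma for trajectory distributions, as in Kakade [2003]; see Lobel and Parr [2024] for a sharp form. What we contribute is their arrangement.

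**Contributions**

1. We prove the fair E³ guarantee for bounded nonnegative rewards and monotone Lipschitz welfare, against every adaptive adversary and for all $\delta\in(0,1)$. The only concentration result we quote is Hoeffding's inequality.
2. We show that the theorem is false as printed. The bound (2) fails on a bandit, and the thresholds (1) fail for large $\lambda$.
3. With $\varepsilon/\lambda$ in place of $\varepsilon$ in (1), we obtain the exploration bound $\frac{3T}{E}\big(SAM+\ln\frac2\delta\big)$, and we show that its order cannot be improved for this algorithm.

## 2 Clarifying Examples

Three small MDPs determine what the theorem can say. The proof in section 3 does not depend on them. In the first two, $T$ and $E$ are given by (1) with $\varepsilon\le RH$, so that $T\ge2$ and $E\le\frac12$.

**Example 1** (One-State Bandit)**.** *With a single state, the agent takes exactly $AM$ exploration actions.*

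This exceeds (2) whenever $A\ge 3\ln(3/\delta)+2$, however $M$ is chosen.

**Example 2** (Rare Prize)**.** *Let $g=1$, $\gamma>0$, and $p=E/(4T)$, with welfare $\mathcal W(v)=\lambda v$. At the start state $x$, action $a$ pays nothing and moves to $y$ with probability $p$, otherwise staying at $x$. Action $b$ pays $\gamma pR/4$ and stays at $x$. At $y$, both actions pay $R$ and return to $x$.*

Learning $x$ causes at most $M$ visits to $y$, so $y$ remains unknown. By Markov's inequality, with probability at least $\frac34$ the estimate of $p$ is below $E/T$. The agent then declines to escape and outputs "always $b$", which has value $\gamma pRH/4$. But "always $a$" has value $\gamma pRH/(1+\gamma p)\ge\gamma pRH/2$. Since $p$ does not depend on $\lambda$, the welfare loss exceeds $\varepsilon$ for large $\lambda$, whatever $M$ is.

The last example shows that the factor $1/T$ in (2) should be of order $T/E$.

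**Example 3** (Hub and Leaves)**.** *Take parameters as in theorem 1 below, with $T\ge3$, $S\ge2$, and $\delta<\frac12$. The agent starts at a hub, and the other $S-1$ states are leaves. Every action in every state leads to a uniformly random leaf with probability $p=5E/T$, and otherwise to the hub.*

Suppose the event of lemma 1 holds and at least half of the leaves are unknown. From each known state, the model's one-step escape probability is at least $p/2-\alpha\ge2E/T$. Its $T$-step escape probability is thus at least $1-e^{-2E}\ge E$. The agent therefore cannot exploit until it has made more than $(S-1)AM/2$ arrivals at leaves.

Each exploration action arrives at a leaf with probability $p$. By Markov's inequality, $\lfloor(S-1)AM/(8p)\rfloor$ actions produce that many arrivals with probability at most $\frac14$. So with probability at least $\frac34-\frac\delta2>\delta$, the agent takes more than $\frac{T}{40E}(S-1)AM$ exploration actions. As $M\ge\ln(2/\delta)$, this matches theorem 1 up to a constant factor.

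## 3 The Fair E³ Algorithm and Its Guarantee

Let $\mathcal M$ be a finite MDP with $\gamma\in[0,1)$. Taking action $a$ in state $s$ produces a random *outcome*, consisting of a reward vector in $[0,R]^g$ with mean $r(s,a)$ and a next state with law $P(\cdot\mid s,a)$. Policies may be randomized and may depend on past states and actions. The value vector of $\pi$ is
$$V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t,a_t).$$
The agent outputs policies from, and competes with, a class $\Pi$. Any class in which the maximum in step 4 below is attained will do, such as the stationary randomized policies.

Welfare functions $\mathcal W:[0,RH]^g\to\mathbb R$ are nondecreasing in each coordinate and $\lambda$-Lipschitz in $\|\cdot\|_\infty$. Comparing both $u$ and $v$ with their coordinatewise maximum gives, for $c\ge0$,
$$u_i\le v_i+c\ \text{ for all }i\quad\Longrightarrow\quad\mathcal W(u)\le\mathcal W(v)+\lambda c.\tag{3}$$

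The interaction runs forever. An adversary who sees the entire past chooses the initial state, the welfare function of each round, and the next state after each exploitation. After an exploration action, the agent observes the outcome and moves accordingly.

> **Algorithm 1** (Fair E³ [Cousins et al., 2022])
>
> Let $U$ be the set of *unknown* states, where some action has fewer than $M$ stored outcomes. The model $\hat{\mathcal M}$ uses the empirical rewards and transitions at known states, and makes each state of $U$ absorbing with zero reward. Let $\tau=\min\{t\ge 0:s_t\in U\}$, or $\infty$ if there is no such $t$. Let $\pi_{\rm esc}$ maximize the model probability $\hat{\mathbb P}^\pi_s(\tau\le T)$ over all policies, for every $s$ at once, as computed by backward induction.
>
> Given state $s$ and welfare $\mathcal W$, apply the first rule that fits.
>
> 1. If $s\in U$, end any escape attempt and *wander*: take an action with the fewest stored outcomes at $s$, and store its outcome.
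> 2. If an attempt is under way and has used fewer than $T$ actions, continue it.
> 3. If $\hat{\mathbb P}^{\pi_{\rm esc}}_s(\tau\le T)\ge E$, begin a new attempt, which follows $\pi_{\rm esc}$.
> 4. Output $\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\mathcal W(\hat V^\pi(s))$.

This follows the original prose description. The original pseudocode has a few slips: it tests $s'$ in place of $s$, its step counts are off by one, and it recomputes $\pi_{\rm esc}$ one line before updating $U$.

**Definition 1.** *A* table *lists $M$ independent outcomes for each state–action pair, all drawn before the interaction begins. The* table MDP *$\tilde{\mathcal M}$ has, at every pair, the empirical mean reward $\tilde r$ and empirical transition law $\tilde P$ of that list. Tildes mark probabilities, expectations, and values in $\tilde{\mathcal M}$.*

**Lemma 1.** *Let $\alpha>0$ and*
$$M\ge\frac1{2\alpha^2}\ln\frac{2SA(2^S+2g)}{\delta}.\tag{4}$$
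*With probability at least $1-\delta/2$, the following holds for every policy $\pi$, state $s$, time $t$, and event $B$ determined by $(s_0,a_0,\dots,s_t,a_t)$:*
$$\big|\mathbb P^\pi_s(B)-\tilde{\mathbb P}^\pi_s(B)\big|\le t\alpha,\qquad\big\|V^\pi(s)-\tilde V^\pi(s)\big\|_\infty\le RH^2\alpha.\tag{5}$$

*Proof.* By Hoeffding's inequality [Hoeffding, 1963], an average of $M$ independent $[0,1]$-valued variables exceeds its mean by more than $\alpha$ with probability at most $e^{-2M\alpha^2}$. At each pair, apply this to the indicator of each of the $2^S$ sets of next states, to each reward coordinate divided by $R$, and to one minus that ratio. By (4), with probability at least $1-\delta/2$ none of these deviations occurs. Then at every pair, $P$ and $\tilde P$ are within $\alpha$ in total variation, and $\|r-\tilde r\|_\infty\le R\alpha$.

Run $\pi$ from $s$ in both MDPs. While the two histories agree, use the same action, and couple the next states so that they differ with probability at most $\alpha$. The runs separate by time $t$ with probability at most $t\alpha$, which is the first claim. Each beneficiary's expected rewards at time $t$ therefore differ by at most $(t+1)R\alpha$. The second claim follows from $\sum_{t\ge0}(t+1)\gamma^t=H^2$. ∎

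**Theorem 1.** *In the setting above, let $\varepsilon>0$, $\delta\in(0,1)$, and $\Delta=\min\{1,\varepsilon/(\lambda RH)\}$. Choose an integer $T\ge1$ and a threshold $E$ with*
$$\gamma^T\le\Delta/3,\qquad 0<E\le\Delta/2,$$
*and let the integer $M$ satisfy (4) with $\alpha=E/(9T)$. Against any adversary, with probability at least $1-\delta$, both of the following hold for algorithm 1.*

1. *Every policy $\hat\pi$ that it outputs, at state $s$ under welfare $\mathcal W$, satisfies*
$$\mathcal W(V^{\hat\pi}(s))\ge\sup_{\pi\in\Pi}\mathcal W(V^\pi(s))-\varepsilon.$$
2. *Over its lifetime, the number of exploration actions is at most*
$$\frac{3T}{E}\Big(SAM+\ln\frac2\delta\Big).$$

*Proof.* Let each wandering step take its outcome from the next unread table entry for its pair, and let escape steps draw fresh outcomes. No list runs out, since an action used in wandering has fewer than $M$ stored outcomes. Unread entries are independent of the past, so the interaction has the correct law. From now on, condition on a table satisfying (5). Escape steps still follow the true law $P$.

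At a known state, the agent has read its lists in full. Hence, in every round, *the model is $\tilde{\mathcal M}$ stopped at time $\tau$*:
$$\hat V^\pi(s)=\tilde{\mathbb E}^\pi_s\sum_{t<\tau}\gamma^t\tilde r(s_t,a_t),\qquad\hat{\mathbb P}^\pi_s(\tau\le T)=\tilde{\mathbb P}^\pi_s(\tau\le T).\tag{6}$$

*Exploitation.* Suppose the agent outputs $\hat\pi$ at $s$. Then $\tilde{\mathbb P}^\pi_s(\tau\le T)<E$ for every $\pi$. By (6), $\hat V$ omits only the terms $t\ge\tau$ from $\tilde V$, so for each beneficiary $i$,
$$0\le\tilde V_i^\pi(s)-\hat V_i^\pi(s)\le RH\,\tilde{\mathbb E}^\pi_s[\gamma^\tau]\le RH(E+\gamma^T).$$
Combining this with (5), (3), and the choice of $\hat\pi$ gives, for every $\pi\in\Pi$,
$$
\begin{aligned}
\mathcal W(V^\pi(s))&\le\mathcal W(\hat V^{\pi}(s))+\lambda RH(H\alpha+E+\gamma^T)\\
&\le\mathcal W(\hat V^{\hat\pi}(s))+\lambda RH(H\alpha+E+\gamma^T)\\
&\le\mathcal W(V^{\hat\pi}(s))+\lambda RH(2H\alpha+E+\gamma^T).
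\end{aligned}
$$
Since $1-T/H\le\gamma^T\le\frac13$, we have $2H\le3T$, and so $2H\alpha\le E/3\le\Delta/6$. The loss is thus at most $\lambda RH\Delta(\frac16+\frac12+\frac13)\le\varepsilon$.

*Exploration.* There are at most $N=SAM$ wandering steps, one per table entry. Call an attempt *successful* if it reaches $U$. Each success is followed by a wandering step, so there are at most $N$ successes. During an attempt, the model is fixed and the adversary cannot move the agent. By (6) and (5), each attempt therefore succeeds with probability at least $E-T\alpha\ge2E/3$, given everything before it.

Let $B_n$ be the event that an $n$th attempt begins, and let $Z_n$ count the successes among the first $n$ attempts. Put $w_n=\mathbb E[2^{-Z_n}\mathbf 1_{B_n}]$ and $w_0=1$. Conditioning on the history at the start of attempt $n$ gives $w_n\le(1-E/3)\,w_{n-1}$. Since $Z_n\le N$,
$$\mathbb P(B_n)\le2^Nw_n\le2^Ne^{-nE/3}.$$
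Take $n=\lceil x\rceil$, where $x=\frac3E\big(N\ln2+\ln\frac2\delta\big)$. With probability at least $1-\delta/2$, there are fewer than $x$ attempts, and hence at most $N+Tx$ exploration actions. This is within the stated bound, because $T/E\ge2$ gives $\frac{3T}{E}(1-\ln2)\ge1$.

Adding the probability $\delta/2$ that the table violates (5) completes the proof. ∎

To recover the original parameters, suppose $\varepsilon\le\lambda RH$, since otherwise every policy is $\varepsilon$-optimal. With $\varepsilon/\lambda$ in place of $\varepsilon$, formula (1) reads $T=\lceil H\ln(3/\Delta)\rceil$ and $E=\Delta H/(2T)$. These satisfy the hypotheses, as $\gamma^T\le e^{-T/H}$ and $T\ge H$. In particular, for $\lambda=1$, which covers egalitarian welfare, the printed $T$ and $E$ work unchanged.

With the least $M$ allowed by (4), the exploration bound is
$$O\!\left(SA\Big(\frac TE\Big)^{3}\Big(S+\ln\frac{Ag}{\delta}\Big)\right).$$
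For the parameters just given, $T/E=O\big(\frac{\lambda RH^2}{\varepsilon}\ln^2\frac3\Delta\big)$, and choosing $E=\Delta/2$ instead removes one logarithm from this ratio. Either way, the bound is polynomial in $S$, $A$, $\log g$, $R$, $\lambda$, $1/\varepsilon$, $\log(1/\delta)$, and $1/(1-\gamma)$.

## 4 Discussion

The adversary's powers cost nothing in this proof. The event (5) concerns two fixed MDPs and mentions no round, known set, or welfare function. The identity (6) holds for whichever known set the interaction produces. No union bound over time or over welfare functions is needed, and concavity of welfare is never used.

Monotonicity serves only to charge the stopping error once rather than twice. For a welfare function that is merely $\lambda$-Lipschitz, the same chain of inequalities bounds the loss by $2\lambda RH(H\alpha+E+\gamma^T)\le2\varepsilon$, so it suffices to halve $\varepsilon$.

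The argument also shows where a better rate must come from. By example 3, the overhead $T/E$ per stored sample belongs to the algorithm. The table size $M$, however, matters only through two requirements: the table MDP must match $T$-step probabilities to within $E/3$, and values to within $RH\Delta/12$, uniformly over policies and states. Any sharper analysis of this non-adaptive estimation problem transfers directly to fair E³.

**In Conclusion** Every model that fair E³ builds is a stopped copy of one empirical MDP that can be fixed before learning starts. Once that MDP is compared with the truth, welfare-optimality follows from the tail of a geometric series, and the exploration bound follows from a one-line recursion.
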